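# Online Classification under Arbitrary Feedback: A Complete List of Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable online classification in which the learner observes an arbitrary known function of its prediction and the true label. The label space may be infinite. Full information, bandit feedback, apple tasting and all feedback graphs are special cases. We determine every order of growth that the minimax expected number of mistakes can have: it is $T$, $\sqrt T$, or a concave function of $\log T$, and each of these occurs. In particular, beating $T/2$ mistakes at a single horizon implies an $O(\sqrt T)$ bound at all horizons, and beating $\sqrt T/6$ once implies $O(\log T)$. A new combinatorial parameter, the signal dimension, decides which learnable problems have rate $\sqrt T$. For finite label sets and for feedback graphs we give explicit learnability criteria. For finite label sets we also determine the coefficient of $\sqrt T$ up to a factor depending only on the number of labels. In the realizable setting, this settles the extension to general partial feedback proposed by Raman, Subedi, Raman and Tewari.

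## 1 Introduction

An online classifier receives instances one at a time and predicts a label for each. In the classical model it is then shown the correct label (Littlestone, 1988). Often it is shown much less. A lender learns about repayment only for the loans it grants. A recommender learns whether its suggestion was accepted, but not what the user wanted. A seller learns whether a price was too high, but not the buyer's valuation. In each case the prediction determines what is observed, so the learner may have to make mistakes on purpose.

The simplest such model is apple tasting, where labels are binary and are revealed only after a prediction of 1 (Helmbold, Littlestone and Long, 2000). Raman, Subedi, Raman and Tewari (2024) proved that in its realizable version the minimax number of mistakes is $\Theta(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$, according to a parameter called the Effective width. They proposed extending the theory to multiclass problems under other forms of partial feedback, including feedback graphs.

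We treat all feedback models at once. After predicting $a$ when the label is $y$, the learner sees $\Phi(a,y)$, where $\Phi$ is any known function. We make no structural assumption on $\Phi$, the label space or the hypothesis class. Our contributions are as follows.

1. **All minimax rates.** The minimax expected number of mistakes has order $T$, $\sqrt T$, or $\varphi(\ln T)$ for a concave nondecreasing $\varphi$. Every such rate is attained (Theorem 2).
2. **What decides the rate.** A class is learnable exactly when its Littlestone dimension is finite, wrong labels can be detected with constant probability, and some label can be guessed with constant probability (Theorem 3). A learnable class has rate $\sqrt T$ exactly when its *signal dimension* is infinite.
3. **Finite label sets and feedback graphs.** For every feedback function on a finite label set, a multiclass Effective width governs the coefficient of $\sqrt T$ (Theorem 9). For feedback graphs on arbitrary label spaces, learnability is determined by the Littlestone dimension and fractional domination (Theorem 10).

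The $O(\sqrt T)$ bound is a boosting theorem. In apple tasting, a single probe both detects an error and reveals the correct label. In general, the probe that detects an error differs from the one a weak learner wants to make. Only one can be played, and the instance may never return. We show that the weak learner can nevertheless be simulated exactly, with constant probability, on a sample of the current predictor's errors. The logarithmic bound uses a vote among version spaces whose signal dimensions decrease. The $\sqrt T$ lower bound comes from a biased walk on a tree, stopped before the learner can find out where the walk is going.

### 1.1 Related Works

The closest results are the conversion of Helmbold et al. (2000) and the trichotomy of Raman et al. (2024). We borrow random probing at rate $T^{-1/2}$ from the former, and apple trees and repeated instances from the latter. Chase and Mehalel (2024) showed that apple tasting can be done deterministically. Kosoy (2025) proved a trichotomy, up to logarithmic factors, for a set-valued prediction problem that contains apple tasting.

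Under full information and under bandit feedback, the realizable rate is either bounded or linear (Littlestone, 1988; Daniely et al., 2015; A. Raman et al., 2024). Van der Hoeven, Fusco and Cesa-Bianchi (2021) study surrogate regret for linear classifiers under feedback graphs. Shao et al. (2026) and Pour, Mansouri and Ben-David (2026) consider particular feedback models with several correct labels. To our knowledge, no classification was previously known for general feedback and general hypothesis classes.

Regret against the best fixed action has been classified for finite partial monitoring games (Bartók et al., 2014) and for feedback graphs (Alon et al., 2015). That classification depends on finiteness: with infinitely many outcomes, every exponent in $[1/2,1]$ occurs (Lattimore, 2022). Ours holds without any finiteness assumption.

Several ingredients have older counterparts. Amplifying a weak learner on the errors of a current predictor goes back to Schapire (1990). Our tests are randomized teaching sets (Goldman and Kearns, 1995). Pools of version spaces appear in Auer and Long (1999). Treating confident and uncertain rounds separately follows Sayedi, Zadimoghaddam and Blum (2010).

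## 2 Preliminaries

### 2.1 Notation

The instance space $\mathcal X$, label space $\mathcal Y$ and signal space $\Sigma$ are arbitrary sets. The class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ contains at least two hypotheses. For $V\subseteq\mathcal H$, write
$$V(x)=\{h(x):h\in V\},\qquad V^{x,y}=\{h\in V:h(x)=y\}.$$
Asymptotic notation refers to $T\to\infty$ with the problem fixed.

### 2.2 Online Classification with a Feedback Function

Fix $\Phi:\mathcal Y\times\mathcal Y\to\Sigma$. As in Raman et al. (2024), the adversary chooses $h\in\mathcal H$ and $x_1,\dots,x_T$ in advance. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and observes only $\sigma_t=\Phi(\hat y_t,h(x_t))$. The learner knows $\mathcal H$, $\Phi$ and $T$. Let
$$M(T)=\inf_{\text{learners}}\ \sup_{h,\,x_1,\dots,x_T}\ \mathbb E\sum_{t=1}^T\mathbf 1\{\hat y_t\ne h(x_t)\}.$$
This function is nondecreasing, and $M(1)\ge1/2$. The class is *learnable* if $M(T)=o(T)$.

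Formally, a learner maps each transcript and current instance to a countably supported distribution on $\mathcal Y$. This avoids measure theory and is no restriction when $\mathcal Y$ is countable. Learners are defined on all transcripts, including impossible ones. We realize each draw using an independent uniform *seed*.

Full information is $\Phi(a,y)=y$, and bandit feedback is $\Phi(a,y)=\mathbf 1\{a=y\}$. A directed *feedback graph* on $\mathcal Y$ gives $\Phi(a,y)=y$ if $a\to y$ is an edge, and $\Phi(a,y)=\bot$ otherwise. Apple tasting is the graph with edges $1\to0$ and $1\to1$. Labels that no hypothesis uses act as queries costing one mistake.

A prediction $a$ *separates* $y$ and $y'$ if $\Phi(a,y)\ne\Phi(a,y')$.

**Definition 1 (Tests).** The class is *$c$-testable* if for every $x$ and $y\in\mathcal H(x)$ there is a countably supported distribution $\tau_{x,y}$ on $\mathcal Y$ with the following property. For each $y'\in\mathcal H(x)\setminus\{y\}$, a draw from $\tau_{x,y}$ separates $y$ and $y'$ with probability at least $c$.

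**Definition 2 (Guessers).** An *$(n,\rho)$-guesser* is a learner that plays $n$ rounds and then outputs a random pair $(j,y)$ based on its transcript. For every $h\in\mathcal H$ and $x_1,\dots,x_n$, it must satisfy $\Pr[h(x_j)=y]\ge\rho$.

### 2.3 Trees and Combinatorial Dimensions

In each tree below, every edge places a constraint on a hypothesis. A class *shatters* the tree if, for each root-to-leaf path, some member satisfies all constraints on that path. Each dimension is the supremum of the depths of shattered trees. The empty class has dimension $-1$.

A *Littlestone tree* is a complete binary tree whose nodes carry an instance $x$ and two distinct labels $y,y'$. The outgoing edges require $h(x)=y$ and $h(x)=y'$. The resulting dimension is $\mathrm L(V)$.

For our new tree, put
$$V^{x,a,\sigma}=\{h\in V:\ h(x)\ne a,\ \Phi(a,h(x))=\sigma\}.$$

**Definition 3 (Signal dimension).** A node of a *signal tree* carries a triple $(x,a,\sigma)$. Its left edge requires $h(x)=a$. Its right edge requires $h(x)\ne a$ and $\Phi(a,h(x))=\sigma$. The node is *silent* if $\sigma=\Phi(a,a)$, and *loud* otherwise. In a tree of depth $d$, a path ends after $d$ edges or on taking the right edge of a silent node, whichever comes first. The resulting dimension is the *signal dimension* $\mathrm D(V)$.

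A silent node represents a mistake that the learner does not notice. A loud node represents a mistake that it notices, possibly without learning the label. Under full information, $\mathrm D=\mathrm L$.

**Definition 4 (Effective width).** A node of an *apple tree* carries $(x,a,y)$ with $y\ne a$ and $\Phi(a,y)=\Phi(a,a)$. Its left edge requires $h(x)=a$ and its right edge requires $h(x)=y$. In a tree of width $w\ge1$ and depth $d$, a path ends after $d$ edges or $w$ right edges, whichever comes first. The dimension at width $w$ is $\mathrm{AL}_w(V)$. The *Effective width* $\mathrm W(V)$ is the least $w$ with $\mathrm{AL}_w(V)<\infty$.

Definition 4 extends the notions of Raman et al. (2024) from apple tasting to any $\Phi$.

**Lemma 1 (Structural properties).** Let $V$ be nonempty and $x\in\mathcal X$.

1. If $\mathrm L(V)<\infty$, at most one $y$ has $\mathrm L(V^{x,y})=\mathrm L(V)$.
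2. If $\mathrm D(V^{x,a})=\mathrm D(V)<\infty$, then $V^{x,a,\Phi(a,a)}=\emptyset$, and $\mathrm D(V^{x,a,\sigma})<\mathrm D(V)$ for every $\sigma$.
3. Suppose $\mathrm{AL}_w(V^{x,a})=\mathrm{AL}_w(V)<\infty$, and $y\in V(x)\setminus\{a\}$ has $\Phi(a,y)=\Phi(a,a)$. Then $w\ge2$ and $\mathrm{AL}_{w-1}(V^{x,y})<\mathrm{AL}_w(V)$.
4. $\mathrm W(V)\le\mathrm L(V)+1$.

*Proof.* Shattered trees can be truncated to any smaller depth. If one of the first three claims failed, we could place a root with instance $x$ above trees shattered by the two indicated subclasses. The right subtree is just a leaf for a silent signal node or when $w=1$. This gives a tree shattered by $V$ whose depth exceeds the dimension of $V$, a contradiction. For the last claim, an apple tree of width $w$ and depth $w$ is a Littlestone tree. ∎

When $\mathrm L(V)<\infty$, let $\mathrm{SOA}_V(x)\in V(x)$ be a label maximizing $\mathrm L(V^{x,y})$. By part 1, restricting $V$ to any other label at $x$ lowers its Littlestone dimension.

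## 3 Realizable Learnability under Arbitrary Feedback

Our main result lists all possible minimax rates.

**Theorem 2 (All minimax rates).** For every $\Phi$ and $\mathcal H$, exactly one of the following holds.

1. $\mathcal H$ is not learnable, and $M(T)\ge T/2$ for all $T$.
2. $\mathcal H$ is learnable, $\mathrm D(\mathcal H)=\infty$, and $\sqrt T/6\le M(T)\le C\sqrt T$ for all $T$ and some constant $C$.
3. $\mathcal H$ is learnable, $\mathrm D(\mathcal H)<\infty$, and $M(T)=\Theta(\varphi(\ln T))$ for a concave nondecreasing $\varphi:[0,\infty)\to(0,\infty)$. In particular, $M(T)=O(\log T)$.

Conversely, every such $\varphi$ occurs, for a feedback graph on a countable label set and a class with $\mathrm L(\mathcal H)=1$.

The first two rates already occur in apple tasting. The next theorem describes the boundary of the first case.

**Theorem 3 (Learnability).** The following are equivalent.

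- (a) $M(n)<n/2$ for some $n$.
- (b) $\mathrm L(\mathcal H)<\infty$, the class is $c$-testable for some $c>0$, and it has an $(n,\rho)$-guesser for some $n$ and $\rho>0$.
- (c) $M(T)=O(\sqrt T)$.

Learnability implies (a) and follows from (c), so it is equivalent to all three. Since the lower bounds in Theorem 2 hold at every horizon, one horizon controls all the others.

**Corollary 4.** If $M(n)<n/2$ for one $n$, then $M(T)=O(\sqrt T)$. If $M(n)<\sqrt n/6$ for one $n$, then $M(T)=O(\log T)$.

The threshold $n/2$ is sharp, since coin flipping achieves it for every binary class.

### 3.1 Upper Bounds

**Lemma 5 (Square-root upper bound).** Suppose $\mathrm L(\mathcal H)=d<\infty$, the class is $c$-testable, and $\mathcal B$ is an $(n,\rho)$-guesser. Put $\rho_0=\rho(c/2)^n$. Then
$$M(T)\le2\sqrt{BT},\qquad\text{where } B=\frac{2n(d+1)}{c\,\rho_0^{\,d+1}}.$$

*Proof.* We may assume $T\ge B$. Let $\gamma=\sqrt{B/T}$.

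> **Algorithm 1.** Start with $V=\mathcal H$ and play in stages. At the start of a stage, set $f=\mathrm{SOA}_V$ and give $\mathcal B$ an empty transcript. In round $t$:
>
> 1. With probability $1-\gamma$, predict $f(x_t)$ and ignore the signal.
> 2. Otherwise *probe*. Draw $a_t$ from the distribution of $\mathcal B$ on its current transcript and $x_t$. Draw $b_t\sim\tau_{x_t,f(x_t)}$. Use a fair coin to predict either $a_t$ or $b_t$.
> 3. A probe raises an *alarm* if $\sigma_t\ne\Phi(\hat y_t,f(x_t))$. Extend the transcript of $\mathcal B$ only at alarms. Append $(x_t,a_t,\sigma_t)$ if the coin chose $a_t$, and $(x_t,a_t,\Phi(a_t,f(x_t)))$ if it chose $b_t$.
> 4. The stage ends at its $n$th alarm. Then $\mathcal B$ names one of its $n$ instances $x$ and a label $y$, and we set $V\leftarrow V^{x,y}$. Reset $V\leftarrow\mathcal H$ if $V$ is empty or if $d+1$ stages have ended since the start or the last reset.

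Fix $h$ and the instance sequence. An alarm can occur only when $f(x_t)\ne h(x_t)$. Call a stage *good* if it does not end by round $T$, or if it ends with $y=h(x)$.

**Claim.** Given everything before its start, a stage is good with probability at least $\rho_0$.

If $f=h$, the stage never ends. Otherwise, for the analysis, extend the sequence past round $T$ with infinitely many copies of an instance on which $f$ and $h$ differ. It suffices to bound the probability that the stage ends correctly on this extended sequence.

Condition on all future decisions about whether to probe. Let $t_1<\dots<t_n$ be the first $n$ probing rounds, from the start of the stage, on which this stage's $f$ disagrees with $h$. These rounds are now fixed, and they do not depend on the seeds of $\mathcal B$.

Consider the *ideal run* of $\mathcal B$ on $x_{t_1},\dots,x_{t_n}$ with true feedback from $h$. It uses the seeds assigned to $\mathcal B$ in those rounds, and the stage's seed for the final output. Its output is correct with probability at least $\rho$. Condition on these seeds too, and let $a_1^*,\dots,a_n^*$ be the ideal predictions. Define an event $F_j$ as follows.

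- If $a_j^*$ separates $f(x_{t_j})$ and $h(x_{t_j})$, then $F_j$ is the event that the coin chooses $a_{t_j}$.
- Otherwise, $F_j$ is the event that the coin chooses $b_{t_j}$ and $b_{t_j}$ separates these two labels.

The events $F_j$ are conditionally independent, and each has probability at least $c/2$.

Suppose they all occur. We show by induction on $j$ that the simulated transcript equals the ideal one. Before round $t_n$, no alarm is possible outside the rounds $t_j$. At $t_j$, the induction hypothesis gives $a_{t_j}=a_j^*$, and $F_j$ guarantees an alarm. In the first case, $\mathcal B$ receives the true signal. In the second, it receives $\Phi(a_j^*,f(x_{t_j}))$, which equals the true signal because $a_j^*$ does not separate the two labels. The stage therefore ends with the ideal output. This proves the claim.

Call the stages between consecutive resets an *epoch*. Given its past, all stages of an epoch are good with probability at least $\rho_0^{d+1}$. In that event $h$ stays in $V$. Each completed stage also lowers $\mathrm L(V)$, since $y=h(x)\ne f(x)$. So at most $d$ stages end, and there is no further reset.

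The expected number of epochs is thus at most $\rho_0^{-(d+1)}$, and the expected number of alarms is at most $n(d+1)\rho_0^{-(d+1)}$. Each round with $f(x_t)\ne h(x_t)$ raises an alarm with conditional probability at least $\gamma c/2$. Hence the expected number of such rounds is at most $B/\gamma$. Every other mistake is a probe, so $M(T)\le B/\gamma+\gamma T=2\sqrt{BT}$. ∎

*Proof of Theorem 3.* Lemma 5 shows that (b) implies (c), and (c) clearly implies (a). Assume (a). Take a learner $\mathcal A$ with at most $(1/2-\beta)n$ expected mistakes in $n$ rounds, where $\beta>0$.

A uniformly random path in a shattered Littlestone tree of depth $n$ would force $n/2$ expected mistakes. Hence $\mathrm L(\mathcal H)<n$. Running $\mathcal A$ and outputting $(J,\hat y_J)$ for a uniform $J$ gives an $(n,1/2)$-guesser.

To construct tests, run $\mathcal A$ on $n$ copies of $x$ with label $y$. Let $\tau_{x,y}$ be the law of its prediction in a uniformly random round. For another $y'\in\mathcal H(x)$, couple the runs under $y$ and $y'$ through their seeds. If no prediction in the first run separates the two labels, the runs coincide and together make at least $n$ mistakes. This event therefore has probability at most $1-2\beta$. So $\tau_{x,y}$ separates $y$ and $y'$ with probability at least $2\beta/n$. ∎

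Finite signal dimension allows a much stronger amplification.

**Lemma 6 (Logarithmic upper bound).** If $D=\mathrm D(\mathcal H)<\infty$, then for all positive integers $n,s,T$,
$$M(T)\le 2s(D+1)\bigl(M(n)+1\bigr)+T\left(\frac{2e(D+1)M(n)}{n}\right)^{s}.$$

*Proof.* Let $\mathcal A$ make at most $m$ expected mistakes in $n$ rounds. Call $a$ *safe* for a nonempty $V$ at $x$ if $\mathrm D(V^{x,a})=\mathrm D(V)$.

> **Algorithm 2.** Maintain classes $V_1,\dots,V_{2s-1}$, all initially $\mathcal H$. If fewer than $s$ are nonempty, give up and predict arbitrarily from then on. Otherwise, in round $t$:
>
> 1. Suppose some $a$ is safe at $x_t$ for at least $s$ classes. Call the round *clear*, and predict such an $a$, chosen by a fixed rule. If $\sigma_t\ne\Phi(a,a)$, replace each $V_i$ for which $a$ is safe by $V_i^{x_t,a,\sigma_t}$.
> 2. Otherwise the round is *unclear*. If no run of $\mathcal A$ is active, start one and draw $J$ uniformly from $\{1,\dots,n\}$. Let the active run predict and receive the signal.
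> 3. If this was the run's $J$th prediction, end the run. Choose one nonempty $V_i$ for which $\hat y_t$ is not safe, and replace it by $V_i^{x_t,\hat y_t}$.

The choice in step 3 is possible because at least $s$ classes are nonempty and the round is unclear.

The potential $\sum_i(\mathrm D(V_i)+1)$ starts at $R=(2s-1)(D+1)$ and stays positive until the algorithm gives up. Every update lowers it, by Lemma 1(2) in step 1 and by the choice of $V_i$ in step 3. Thus at most $R$ runs are started, and at most $R$ clear rounds have $\sigma_t\ne\Phi(a,a)$.

Condition on everything before a run starts. Until the run ends, the classes change only in clear rounds, and these updates do not depend on the run. Its instances therefore form an initial segment of a fixed sequence of length at most $n$, independent of its seeds and of $J$. Consequently, the run makes at most $m$ expected mistakes, and it ends with a wrong prediction with probability at most $m/n$. Runs do not overlap, so the probability that $s$ or more end wrongly is at most
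$$\binom Rs\Bigl(\frac mn\Bigr)^s\le\Bigl(\frac{2e(D+1)m}{n}\Bigr)^s.$$

Suppose fewer than $s$ runs end wrongly. Only a wrong ending can remove $h$ from a class, and it affects only one class. Hence at least $s$ classes always contain $h$, and the algorithm never gives up. In a clear round, the predicted label $a$ is then safe for some class containing $h$. By Lemma 1(2), a mistake in that round must have $\sigma_t\ne\Phi(a,a)$.

The expected number of mistakes is therefore at most $Rm+R+T(2e(D+1)m/n)^s$. Let $m$ decrease to $M(n)$. ∎

### 3.2 Lower Bounds

The right edge of a signal tree does not specify a label. A probe there may reveal the hypothesis, and with it the rest of the path. The next proof makes such a discovery expensive.

**Lemma 7 (Square-root lower bound).** $M(T)\ge\frac16\sqrt{\min\{T,\mathrm D(\mathcal H)\}}$.

*Proof.* Let $n\ge1$ be the largest integer with $n^2+n-1\le\min\{T,\mathrm D(\mathcal H)\}$. This minimum is at most $n^2+3n\le4n^2$, so it suffices to prove $M(T)\ge n/3$.

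Take a shattered signal tree of depth $n^2$. Walk down it, going right independently with probability $\varepsilon=1/(n+1)$. A loud node contributes one round with its instance, and a silent node contributes $n$ such rounds. Stop after a silent right edge, or after the node that brings the total to at least $n^2$ rounds. This produces at most $n^2+n-1$ rounds. Choose $h$ consistent with the path and pad the sequence arbitrarily. All of this is done before play.

Fix the learner's seeds. Say that it *deviates* at a node $(x,a,\sigma)$ if, when the walk goes left there, it predicts something other than $a$ in one of the node's rounds. If it does not deviate, it also predicts $a$ throughout when the walk goes right. Indeed, a loud node has only one round, and at a silent node the prediction $a$ gives the same signal in both directions.

Say that the walk *breaks* at a node if it goes right and either the node is silent or the learner deviates. Before the first break, the transcript is determined by the walk so far: left edges have label $a$, and right edges produce signal $\sigma$. Whether the learner deviates at the next node is therefore determined before the next direction is drawn. Conditionally on the walk so far, there are three cases.

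| Case | Expected mistakes at the node | Probability of a break | Rounds |
|---|---|---|---|
| Deviation | $\ge1-\varepsilon=n\varepsilon$ | $\varepsilon$ | $\le n$ |
| No deviation, silent node | $n\varepsilon$ | $\varepsilon$ | $n$ |
| No deviation, loud node | $\varepsilon$ | $0$ | $1$ |

Let $E$ be the expected number of mistakes and $p$ the probability of a break. Sum over the nodes up to and including the first break. Comparing mistakes with break probabilities gives $E\ge np$. Comparing them with rounds gives $E\ge\varepsilon n^2(1-p)$. Together these imply $E\ge n^2/(2n+1)\ge n/3$. Averaging over the seeds completes the proof. ∎

**Proposition 8 (Every concave rate occurs).** For every concave nondecreasing $\varphi:[0,\infty)\to(0,\infty)$, there are a countable feedback graph and a class with $\mathrm L(\mathcal H)=1$ such that $M(T)=\Theta(\varphi(\ln T))$.

*Proof.* For bounded $\varphi$, take two constant hypotheses with full information. Otherwise replace $\varphi(u)$ by $\min\{u,\varphi(u)\}$, which preserves its order of growth. The inverse $\psi$ of this function is convex with $\psi(0)=0$. Thus $\psi(k)/k$ is nondecreasing, and it is at least 1. Put $m_k=\lceil e^{\psi(k)/k}\rceil$.

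Let $\mathcal X=\{1,2,\dots\}$, and let $Q_1,Q_2,\dots$ be disjoint sets of query labels with $|Q_k|=km_k$. The class consists of $h_0\equiv *$ and, for each $k$ and each $k$-element set $S\subset Q_k$, the hypothesis $h_S(x)=(S,x)$. The only edges are $q\to(S,x)$ for $q\in Q_x\setminus S$. Every true label identifies the hypothesis, so $\mathrm L(\mathcal H)=1$.

*Upper bound.* Let $r=\lceil\varphi(\ln T)\rceil$. In each of the first $r$ rounds, predict a uniformly random unused element of $Q_{x_t}$, or any element if none is unused. Afterwards predict $*$. If a label is ever revealed, switch to the hypothesis it identifies.

For $S\subset Q_k$, the hypothesis $h_S$ escapes detection only if all $r$ queries lie in $S$. This requires $x_1=\dots=x_r=k$ and $r\le k$. It then has probability at most
$$m_k^{-r}\le e^{-r\psi(k)/k}\le e^{-\psi(r)}\le1/T.$$
Hence $M(T)\le r+1$.

*Lower bound.* Let $T$ be large, $k=\lfloor\varphi(\ln T)\rfloor$ and $\ell=\lfloor k/8\rfloor$. Present the instance $k$ in every round. Suppose a learner makes at most $\ell/2$ expected mistakes under $h_0$. With probability at least $1/2$, it then makes at most $\ell$ predictions other than $*$. An independent uniform $k$-subset $S\subset Q_k$ contains all of these that lie in $Q_k$ with probability at least
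$$(2m_k)^{-\ell}\ge e^{-3\ell\psi(k)/k}\ge T^{-3/8}.$$
In that event the run under $h_S$ is identical and has at least $T-\ell$ mistakes. Some $h_S$ therefore forces at least $\frac12T^{-3/8}(T-\ell)\ge\ell/2$ expected mistakes. In either case $M(T)\ge\ell/2$. ∎

*Proof of Theorem 2.* Theorem 3 gives case 1 and the upper bound in case 2. Lemma 7 gives the lower bound in case 2, and Proposition 8 gives the converse.

It remains to treat a learnable class with $D=\mathrm D(\mathcal H)<\infty$. By Theorem 3, there is $n_0\ge2$ such that $2e(D+1)M(n)/n\le n^{-1/3}$ for all $n\ge n_0$. For $T\ge n\ge n_0$, apply Lemma 6 with $s=\lceil3\ln T/\ln n\rceil\le4\ln T/\ln n$. Using $M(n)\ge1/2$, we get
$$M(T)\le26(D+1)\,M(n)\,\frac{\ln T}{\ln n}.\tag{1}$$
Define
$$\varphi(u)=\inf_{n\ge n_0}M(n)\Bigl(1+\frac u{\ln n}\Bigr).$$
This function is concave, nondecreasing and at least $1/2$. For $T\ge n_0$, taking $n=T$ gives $\varphi(\ln T)\le2M(T)$. Inequality (1) for $n\le T$, and monotonicity for $n>T$, give $M(T)\le26(D+1)\varphi(\ln T)$. ∎

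## 4 Finite Label Sets and Feedback Graphs

For the usual feedback models, the conditions of Theorem 3 can be read off directly.

### 4.1 Finitely Many Labels per Instance

Let $K=\sup_x|\mathcal H(x)|$ and $W=\mathrm W(\mathcal H)$.

**Theorem 9.** Suppose $K<\infty$. Then $\mathcal H$ is learnable if and only if $\mathrm L(\mathcal H)<\infty$ and, for every $x$, any two labels in $\mathcal H(x)$ are separated by some prediction. In that case the class is $c$-testable for some $c\ge1/(K-1)$, and for any such $c$ and all $T\ge W-1$,
$$\frac18\sqrt{(W-1)T}\ \le\ M(T)\ \le\ (K+1)^{\mathrm L(\mathcal H)+\mathrm{AL}_W(\mathcal H)}+2\sqrt{\frac{(W-1)T}{c}}.$$
If $\Sigma$ is finite, then $K<\infty$ is itself necessary for learnability.

Thus every model with finitely many labels or signals has only the rates $\Theta(1)$, $\Theta(\sqrt T)$ and $\Theta(T)$. For apple tasting $c=1$, and both coefficients of $\sqrt T$ agree with those of Raman et al. (2024).

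*Proof.* **Learnability.** Necessity follows from Theorem 3. For sufficiency, test $y$ by choosing another label of $\mathcal H(x)$ uniformly and playing a prediction that separates the two. Guessing a uniform element of $\mathcal H(x)$ gives a $(1,1/K)$-guesser.

Now let $\Sigma$ be finite, and take a learner with fewer than $n/2$ expected mistakes in $n$ rounds. With its seeds fixed, it can predict at most $n|\Sigma|^n$ different labels on $n$ copies of $x$. Each $y\in\mathcal H(x)$ belongs to this random set with probability greater than $1/2$. Hence $K\le2n|\Sigma|^n$.

**Upper bound.** By Lemma 1(4), $W$ is finite. Maintain a pool of pairs $(V,w)$, starting with $(\mathcal H,W)$. The *rank* of a pair is $\mathrm L(V)+\mathrm{AL}_w(V)$. The pair *prefers* $a$ at $x$ if $(V^{x,a},w)$ has the same rank. By Lemma 1(1), it prefers at most one label. Given $x=x_t$, proceed as follows.

1. Replace each pair with no preferred label by the pairs $(V^{x,y},w)$ for $y\in V(x)$. Every pair now has a preferred label.
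2. If two pairs prefer different labels, play a prediction separating those labels. Otherwise all pairs prefer some $a$. Predict $a$ with probability $1-\gamma$, and probe with a draw from $\tau_{x,a}$ with probability $\gamma$.
3. Replace each pair whose preferred label $a$ has $\Phi(\hat y_t,a)\ne\sigma_t$ by the pairs $(V^{x,y},w_y)$ for $y\in V(x)\setminus\{a\}$. Here $w_y=w-1$ if $\Phi(a,y)=\Phi(a,a)$, and $w_y=w$ otherwise.

By Lemma 1(1) and 1(3), a replacement produces at most $K$ pairs, each with smaller rank and width at least 1. It therefore lowers $\sum(K+1)^{\text{rank}}$ by at least one. So there are at most $C_0=(K+1)^{\mathrm L(\mathcal H)+\mathrm{AL}_W(\mathcal H)}$ replacements. Exactly one pair contains $h$ at all times.

Each round of disagreement causes a replacement. So does each non-probing round in which all pairs prefer $a$ and $\sigma_t\ne\Phi(a,a)$. Probes cost at most $\gamma T$ in expectation.

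The remaining mistakes occur when all pairs prefer some $a\ne h(x)$ with $\Phi(a,h(x))=\Phi(a,a)$. In such a round, the width of the pair containing $h$ drops with probability at least $\gamma c$. It can drop at most $W-1$ times, so
$$M(T)\le C_0+\gamma T+\frac{W-1}{\gamma c}.$$
For $W>1$, take $\gamma=\sqrt{(W-1)/(cT)}$; the claimed bound is trivial if this exceeds 1. For $W=1$, Lemma 1(3) excludes the last kind of round, and we take $\gamma=0$.

**Lower bound.** Assume $w=W-1\ge1$, and put $b=\lfloor\sqrt{T/w}\rfloor$. Take a shattered apple tree of width $w$ and depth $wb$. Walk down it, going right with probability $1/(b+1)$, and present each instance $b$ times. This uses at most $T$ rounds.

Past labels are determined by past steps of the walk. As in Lemma 7, each visited node therefore costs at least $b/(b+1)\ge1/2$ expected mistakes. Let $N$ count the visited nodes, and let $p$ be the probability of taking $w$ right edges. Then $\mathbb EN\ge wb(1-p)$. Also $\mathbb EN/(b+1)\ge wp$, because the left side is the expected number of right edges. Hence $\mathbb EN\ge wb/2$, and $M(T)\ge wb/4\ge\sqrt{wT}/8$. ∎

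### 4.2 Feedback Graphs on Arbitrary Label Spaces

Write $\mathrm{In}(y)=\{a:a\to y\}$. The graph is *observable* if all these sets are nonempty.

**Theorem 10.** Under a feedback graph, $\mathcal H$ is learnable if and only if $\mathrm L(\mathcal H)<\infty$ and there is $c>0$ with the following property. For every $x$, some countably supported distribution $u_x$ satisfies $u_x(\mathrm{In}(y))\ge c$ for all but at most one $y\in\mathcal H(x)$.

If the graph is observable and $\mathcal H$ is learnable, then $M(T)=\Theta(1)$ when $\mathrm D(\mathcal H)<\infty$, and $M(T)=\Theta(\sqrt T)$ otherwise.

*Proof.* Suppose the condition holds. A prediction that observes one of two distinct labels separates them, so $\tau_{x,y}=u_x$ is a test. To guess, predict from $u_x$ and output the label if it is revealed. Otherwise output the exceptional label, or any label if there is none. This is a $(1,c)$-guesser, so Theorem 3 applies.

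Conversely, learnability implies $\mathrm L(\mathcal H)<\infty$. Take a learner with at most $(1/2-\beta)n$ expected mistakes in $n$ rounds. Run it on $n$ copies of $x$ with every signal equal to $\bot$, and let $u_x$ be the law of its prediction in a uniform round. If no prediction of this run observes $y$ or $y'$, the runs under both labels coincide with it. As in the proof of Theorem 3,
$$u_x(\mathrm{In}(y))+u_x(\mathrm{In}(y'))\ge2\beta/n$$
for distinct $y,y'\in\mathcal H(x)$. So $c=\beta/n$ works.

For an observable graph, mix $u_x$ equally with an in-neighbor of the exceptional label, if there is one. Every label in $\mathcal H(x)$ is then revealed with probability at least $c/2$. If $\mathrm D(\mathcal H)<\infty$, maintain the class $V$ of hypotheses consistent with all signals. Predict a safe label when one exists; by Lemma 1(2), a mistake then lowers $\mathrm D(V)$. Otherwise predict from the mixed distribution; any revealed label then lowers $\mathrm D(V)$. Thus $M(T)\le2\mathrm D(\mathcal H)/c$. The case $\mathrm D(\mathcal H)=\infty$ is Theorem 2. ∎

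With infinitely many labels, the Effective width no longer determines the rate. Following a construction of Daniely et al. (2015), for each finite $S\subset\mathbb N$ let $h_S(x)=S$ if $x\in S$, and $h_S(x)=*$ otherwise. Let $*$ observe only itself, and let every other label observe all labels. The class has $\mathrm L=1$ and is learnable. Every mistake is noticed, so $W=1$. Yet the class shatters the signal tree whose nodes at level $j$ are all $(j,*,\bot)$. Hence $\mathrm D=\infty$ and $M(T)=\Theta(\sqrt T)$.

## 5 Discussion and Open Questions

No feedback function produces a realizable rate strictly between $\log T$ and $\sqrt T$, or between $\sqrt T$ and $T$. The assumption that the signal depends on the target only through its label cannot be dropped. Appendix B gives a problem with rate $T^{2/3}$ in which signals depend on further hidden information.

Raman et al. (2024) asked whether randomization is needed for learnability in apple tasting, and Chase and Mehalel (2024) showed that it is not. Appendix A extends their answer to every model with $K<\infty$, and shows that it fails for infinite label spaces.

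The constant in Lemma 5 is exponential in the horizon of the weak learner, and the general criterion in Theorem 3 refers to an algorithm. This leaves two questions.

**Question 1.** For which feedback functions does $M(n)\le n/4$ imply $M(T)\le\mathrm{poly}(n)\sqrt T$?

**Question 2.** Beyond finite signal sets and feedback graphs, does the existence of a guesser have a combinatorial characterization?

## A Deterministic Learners

**Proposition 11.** If $K<\infty$ and $\mathcal H$ is learnable, some deterministic learner makes at most
$$2+2\sqrt{2K\,\mathrm L(\mathcal H)\,T\ln(1+KT)}$$
mistakes. In contrast, for the learnable classes of Proposition 8 with unbounded $\varphi$, every deterministic learner can be forced to make $T/2$ mistakes.

*Proof.* We combine the experts of Ben-David, Pál and Shalev-Shwartz (2009) with the weighting idea of Chase and Mehalel (2024).

An expert is specified by at most $\mathrm L(\mathcal H)$ rounds, each with an index in $\{1,\dots,K\}$. It starts with $V=\mathcal H$ and normally predicts $\mathrm{SOA}_V(x_t)$. In a specified round it instead predicts the indexed element of $\mathcal H(x_t)$ and restricts $V$ accordingly. If the index is invalid or $V$ becomes empty, it predicts arbitrary elements of $\mathcal H(x_t)$ from then on. There are at most $N=(1+KT)^{\mathrm L(\mathcal H)}$ experts, and by Lemma 1(1) one of them is always correct.

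Give each expert weight 1, and fix $\eta\in(0,1]$. Call a label *heavy* if the experts predicting it have total weight at least $N$. If two labels are heavy, separate them and delete the experts contradicted by the signal. Otherwise predict the heavy label, or any label if none is heavy, and multiply the weight of each disagreeing expert by $1+\eta$.

The total weight grows by at most $\eta KN$ per round, and each separating round removes at least $N$. Thus there are at most $1+\eta KT$ separating rounds. At every other mistake, the correct expert has weight below $N$, and this weight is multiplied by $1+\eta$. There are at most $1+2\ln N/\eta$ such mistakes. Take $\eta=\sqrt{2\ln N/(KT)}$; the bound is trivial if this exceeds 1.

For the second statement, present the instance $k=T$ throughout. Choose a $k$-element set $S\subset Q_k$ containing every element of $Q_k$ that the learner predicts under $h_0$. The runs under $h_0$ and $h_S$ coincide, and together they make at least $T$ mistakes. ∎

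## B Signals That Depend on More than the Label

Let the target be a pair of functions $g,r:\mathbb N\to\{0,1\}$, where $g(x)$ is the correct label of $x$. The learner may predict $0$, $1$, or a query label $q_z$ for $z\in\mathbb N$. On instance $x$, the signals are as follows.

- Predicting $0$ shows $r(x)$.
- Predicting $1$ shows $r(x)\oplus g(x)$.
- Predicting $q_z$ shows all of $g$ if $z\ne x$ and $g(x)=g(z)=1$, and shows $\bot$ otherwise.

**Proposition 12.** The minimax expected number of mistakes in this game is $\Theta(T^{2/3})$.

*Proof.* *Upper bound.* Let $b=\lceil T^{1/3}\rceil$. Call a round *early* if its instance has appeared fewer than $b$ times before. On the first two non-early appearances of an instance, predict $0$ and then $1$. This determines its label for later appearances, at a total cost of at most $T/b$.

In an early round $t$, predict $0$ with probability $1-1/b$. Otherwise predict $q_z$, where $z$ is the instance of a uniformly random round in $\{1,\dots,t\}$. Once $g$ is revealed, follow it.

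The queries cost at most $T/b$ in expectation. After $2b^2$ early rounds with label 1, each further such round has at least $b^2$ predecessors with label 1 and a different instance. It therefore reveals $g$ with probability at least $b/T$. The total expected cost is at most $2b^2+3T/b=O(T^{2/3})$.

*Lower bound.* Let $T$ be large and $x_t=t$. Draw $g(1),\dots,g(T)$ independently with mean $\varepsilon=T^{-1/3}$, and draw $r(1),\dots,r(T)$ independently and uniformly. Set all other values to zero. The signals for predictions $0$ and $1$ are then fair bits independent of $g$.

Fix these bits and the learner's seeds, and consider the reference run in which every query returns $\bot$. The true run follows it until a query succeeds. Each query of the reference run succeeds with probability at most $\varepsilon^2$. Let $Q=\lfloor T^{2/3}/4\rfloor$.

If the reference run has at least $Q$ predictions other than $0$, each of the first $Q$ is made and is wrong in the true run with probability at least $1-Q\varepsilon^2-\varepsilon\ge1/2$. Otherwise, no query succeeds with probability at least $3/4$. By Chebyshev's inequality, with probability $1-o(1)$ at least $\varepsilon T/2$ of the rounds in which the reference run predicts $0$ have label 1. Both cases give $\Omega(T^{2/3})$ expected mistakes. ∎
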